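\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Full}{\operatorname{Full}}
\newcommand{\Mid}{\operatorname{Mid}}
\newcommand{\ssum}{\mathop{\boxplus}}
\title{Matrix Multiplication with Many Variables and Many Factors:\\
Two Extensions of the Constructive $9/4$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Pass used polynomial packings to multiply $n\times n$ integer matrices explicitly in $O(n^{9/4+\gamma})$ operations. We extend his theorem in two directions.

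First, let the entries be polynomials of degree less than $L\ge2$ in each of $d$ variables, over any ring. Evaluation and interpolation, combined with the $9/4$ bound, spend about $n^{1/4}$ operations per output coefficient. We show that this factor can be reduced exponentially in $d$. For $d\ge C\log n$, with $C$ an absolute constant, the whole product costs only its output size times a polylogarithmic factor.

Second, for every fixed $k\ge3$ we construct an integer identity with
$n^{k^2/4}\,2^{O((\log n)^{3/5}(\log\log n)^{2/5})}$
products for the tensor of the complete graph on $k$ vertices, of which matrix multiplication is the case $k=3$. For even $k$ this is optimal up to the subpolynomial factor. We do not lower the exponent $9/4$ for scalar entries.
\end{abstract}

\section{Introduction}

Since Strassen's algorithm~\cite{strassen69}, progress on the matrix multiplication exponent $\omega$ has come from identities that compute several products at once, often only approximately~\cite{bini,schonhage81,strassen87}. In October 2026, OpenAI~\cite{original} proved $\omega\le9/4$ over $\mathbb C$ from identities of this kind for polynomial multiplication. The bound was soon extended to all fields~\cite{avz,li} and to rectangular shapes~\cite{uznanski}, and Li~\cite{li} notes that it also holds over $\Z$. Pass~\cite{pass} made it constructive. For each $\gamma>0$ he builds a rational identity whose recursive application multiplies integer matrices in $O(n^{9/4+\gamma})$ operations.

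OpenAI has since announced the lower bound $\omega\ge9/4$~\cite{lower}. We do not use that result, and we do not improve the exponent for scalar entries. We show instead that the exponent drops, all the way to $2$, when the entries are polynomials in enough variables.

Logarithms are binary. Put $\Phi(n)=(\log n)^{3/5}(\log\log n)^{2/5}$ for $n\ge4$, and $\Phi(n)=1$ for smaller $n$. A \emph{ring operation} is an addition, subtraction or multiplication. Rings need not be commutative.

\begin{theorem}\label{thm:main}
There are an absolute constant $\theta>0$ and an explicit algorithm with the following property. Let $n\ge1$, $d\ge0$, $L\ge2$, and put
\[
 Z=n^2(2L-1)^d,\qquad v=\lceil n\,2^{-\theta d}\rceil .
\]
Over every ring, the algorithm multiplies two $n\times n$ matrices whose entries are polynomials of degree less than $L$ in each of $d$ variables using
\[
 Z\cdot v^{1/4}\,2^{O(\Phi(v))}\,(\log 2Z)^{O(1)}
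\]
ring operations. In particular, $Z(\log 2Z)^{O(1)}$ operations suffice when $d\ge\theta^{-1}\log n$.
\end{theorem}

Here $Z$ is the number of output coefficients. The case $d=0$ contains the theorem of Pass. For general $d$, applying his algorithm at each of $(2L-1)^d$ evaluation points costs $Zn^{1/4+\gamma}$. Theorem~\ref{thm:main} improves on this by a power of $n$ as soon as $d=\Omega(\log n)$. If $\omega>2$, a logarithmic number of variables is also necessary for a near-linear bound (Remark~\ref{rem:necessary}).

Our second result concerns products of more than two factors. For $k\ge3$, let $\K(n)$ be the $k$-linear form with one summation index in $\{1,\ldots,n\}$ for each edge of the complete graph on $k$ vertices, and one array of variables for each vertex, indexed by the edges at that vertex. For $k=3$ this is $\sum x_{ab}y_{bc}z_{ca}$, the matrix multiplication tensor.

\begin{theorem}\label{thm:order}
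Fix $k\ge3$. Given $n$, one can compute in time $n^{O(1)}$ an expression of $\K(n)$ as a sum of at most $n^{k^2/4}\,2^{O(\Phi(n))}$ products of $k$ linear forms with integer coefficients, one form in each array.
\end{theorem}

For even $k$, flattening along a balanced cut shows that $n^{k^2/4}$ products are needed~\cite{cz}. Exponents of graph tensors are studied in~\cite{cz,brand}, and Zhou~\cite{zhou} has bounded them in the wake of~\cite{original}. We do not claim the exponent $k^2/4$ as new. Theorem~\ref{thm:order} contributes the explicit identity, its integer coefficients and the bound on the remaining factor, in every order. We have not optimized any constants, and neither construction is practical.

\subsection{Our techniques}

\paragraph{Buying an inner dimension cheaply.}
A product of two polynomials of length $L$ has $2L-1$ coefficients. As in the gadgets of~\cite{original,pass}, $b$ more output coefficients provide a middle product with the same left input. For $b$ much smaller than $L$, that middle product contains inner products of length about $L/2b$, and all of its $b$ outputs are useful. Over many variables, we keep the patterns of full and middle products that carry a large share of the output. The inner dimension then grows exponentially while almost no output is wasted.

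This accounting goes back to Sch\"onhage~\cite{schonhage81} and Coppersmith~\cite{coppersmith82}, and it is related to the speedup theorems of~\cite{cw82,almanli}. We arrange it so that the polynomial products remain in the target, the matrices are square, and the rate does not depend on $L$.

\paragraph{Many factors.}
For Theorem~\ref{thm:order} we use products of $k-1$ polynomials. The gadget of Pass shortens one factor, and it treats the product of the others as its common left input. It enlarges the index shared by the shortened factor and the output. We shorten the factors one at a time, in all possible orders. Shrinking every length by a fraction $1/u$ then gives the gain required for the exponent $k^2/4$, up to a factor $1-O(u^{-3})$ per variable.

\paragraph{Separating products repeatedly.}
After each step the resulting products share some inputs, which must be made independent. OpenAI~\cite{original} does this with an auxiliary convolution and convex weights. Amanov, van den Berg and Zuiddam~\cite{avz} describe that auxiliary product as a partially consumed catalyst. We give a version that returns a smaller product of the same shape, so one auxiliary product serves many steps. We also leave gaps between the weights, which keeps the degree in the formal parameter small when the steps are composed.

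\section{Packings of higher order}

Throughout, $k\ge3$ is fixed, and implied constants may depend on it. A \emph{tensor} is an integer multilinear form in $k$ disjoint lists of variables, its \emph{legs}. We write $S\ge T$ if $T$ arises from $S$ by an integer linear substitution in each leg. We use $\oplus$ and $\otimes$ for the direct sum and the legwise tensor product, and $Q\odot T$ for the direct sum of $Q$ copies of $T$. The rank $R(T)$ is the least number of products of $k$ integer linear forms, one per leg, that sum to $T$.

Any leg may be read as the output, by taking the coefficients of its variables. An integer identity remains valid over every ring, provided the factors are kept in order.

\subsection{Polynomial products and shared sums}

The \emph{edge} $E_{ij}(N)$ is the inner product of length $N$ between legs $i$ and $j$, multiplied by a single variable from each other leg. Thus $E_{ij}(N)\otimes E_{ij}(N')=E_{ij}(NN')$ and $\K(n)=\bigotimes_{i<j}E_{ij}(n)$.

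A \emph{polynomial product with output $j$} assigns to each leg $l\ne j$ a polynomial $A_l$ of some length $a_l$, whose coefficients are the variables of that leg. It pairs the coefficients of $\prod_{l\ne j}A_l$ with the variables of leg $j$. Its output length is $1+\sum_{l\ne j}(a_l-1)$.

Given an edge $ij$, we call the other $k-2$ legs \emph{spectators}. The \emph{shared sum} $\ssum_hT_h$ along $ij$ adds tensors that have disjoint variables in legs $i,j$ and common variables in each spectator. The shared sum of $c$ copies of $T$ is $E_{ij}(c)\otimes T$. Tensor products distribute over shared sums along the same edge. For $k=3$ these are the same-left lists of~\cite{pass}.

\subsection{Packings, height and gap}

\begin{definition}[Packing]
A \emph{packing} $S\to T$ of \emph{height} $H$ and \emph{gap} $g\ge1$ is a linear substitution in each leg, with coefficients in $\Z[\eps,\eps^{-1}]$ involving only exponents in $[-H,H]$, that turns $S$ into $T$ plus terms of order at least $g$ in $\eps$.
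\end{definition}

A restriction $S\ge T$ is a packing of height $0$. Tensoring a packing with a fixed tensor, or repeating it on a direct sum, preserves height and gap. Tensoring two packings adds their heights and keeps the smaller gap. The next three lemmas are variants of standard facts, and we prove them in Appendix~\ref{app:standard}.

\begin{lemma}[Composition]\label{lem:compose}
A chain of packings with heights $H_i$ and gaps $g_i$ composes to a packing of gap $1$ and height at most
$2\bigl(\sum_iH_i\bigr)\prod_i(1+kH_i/g_i)$.
\end{lemma}

\begin{lemma}[Removing the parameter; cf.~\cite{bini}]\label{lem:exact}
If $S\to T$ has height $H$, then $(2H+1)^{k-1}\odot S\ge T$.
\end{lemma}

\begin{lemma}[Evaluation over the integers]\label{lem:eval}
A tensor product of polynomial products whose output lengths multiply to $Y$ has rank $O(Y(\log 2Y)^{k-1})$. The outputs may lie in different legs. A decomposition can be computed in time $Y^{O(1)}$.
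\end{lemma}

\section{Constructing the packings}

Fix an edge $ij$. All shared sums in this section are along this edge.

\subsection{Shortening one factor}

Fix lengths $a_l$ for the spectators and put $a=1+\sum_{l\ne i,j}(a_l-1)$. Let $C_j(b)$ be the polynomial product with output $j$ in which leg $i$ has length $b$. Define $C_i(b)$ by exchanging $i$ and $j$. The following is the primal gadget of~\cite[Theorem~3.1]{pass}, applied to the product of the spectators. We recall its proof to exhibit the coefficients.

\begin{lemma}[Gadget]\label{lem:gadget}
For positive integers $b,c,t$ with $ct\ge a+2b-1$, there is a packing of height $1$
\[
 E_{ij}(c)\otimes C_j(b+t)\ \to\ \bigl(E_{ij}(c+1)\otimes C_j(b)\bigr)\boxplus C_i(b).
\]
\end{lemma}
\begin{proof}
Let $A$ be the product of the spectators, which has length $a$, and put $s=a+b-1$. Leg $i$ holds polynomials $P_1,\ldots,P_{c+1}$ of length $b$ and a polynomial $Q$ of length $s$. Write $Q=\sum_{h=1}^cz^{t(h-1)}Q_h$ with each $Q_h$ of length $t$. The source supplies the products
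\[
 W_h=A\,(P_h-z^tP_{h+1}+\eps z^bQ_h),\qquad 1\le h\le c,
\]
and
\[
 W:=\sum_{h=1}^cz^{t(h-1)}W_h=AP_1+\eps z^bAQ-z^{ct}AP_{c+1}.
\]
Since $ct\ge s+b$, coefficients $s,\ldots,s+b-1$ of $\eps^{-1}W$ are coefficients $a-1,\ldots,a+b-2$ of $AQ$. Modulo $\eps$, the first $s$ coefficients of $W$ give $AP_1$, and the relation $z^tAP_{h+1}\equiv AP_h-W_h$ gives the other full products in turn.

The selected coefficients of $AQ$ form the tensor $\sum A_uQ_vx_e$, where the sum is over $u+v=a-1+e$ and $0\le e<b$. With $v'=s-1-v$ and $e'=b-1-e$ the condition reads $v'=u+e'$. This tensor is therefore $C_i(b)$.
\end{proof}

\subsection{Restoring the shape}

As in~\cite{pass}, we pair the gadget with its mirror image. We keep only summands in which equally many factors change their output in each direction.

\begin{lemma}[Paired step]\label{lem:pair}
Let $d\ge1$, $c\ge3$, $ct\ge a+2b-1$ and $N\ge c^{2d}$. There is a packing of height $2d$
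\[
 E_{ij}(N)\otimes\bigl(C_j(b+t)\otimes C_i(b+t)\bigr)^{\otimes d}
 \ \to\ E_{ij}(N')\otimes\ssum_{h=1}^{2^\mu}T_h ,
\]
in which each $T_h$ equals $(C_j(b)\otimes C_i(b))^{\otimes d}$ up to renaming variables within legs. The integer $\mu$ depends only on $c$ and $d$. It satisfies $\mu\le2d$ and $\mu=O(d(\log c)/c)$, and
\begin{equation}\label{eq:gain}
 \frac{(1+2/c)^{2d}}{4(d+1)^2}\ \le\ \frac{2^\mu N'}{N}\ \le\ (1+2/c)^{2d}.
\end{equation}
\end{lemma}
\begin{proof}
Restrict the edge to $E_{ij}(\lfloor N/c^{2d}\rfloor)\otimes E_{ij}(c)^{\otimes2d}$. Apply Lemma~\ref{lem:gadget}, or its mirror image, to each of the $2d$ factors, and expand the result.

The numbers $\binom df(c+1)^{d-f}$ sum to $(c+2)^d$, and the largest occurs at $f=\lfloor(d+1)/(c+2)\rfloor$. There are $\binom df^2$ ways for exactly $f$ factors of each kind to change their output. Each gives a summand $E_{ij}((c+1)^{2(d-f)})\otimes T_h$ of the required form. Keep $2^\mu$ of them, where $\mu=\lfloor2\log\binom df\rfloor$. Then $N'=\lfloor N/c^{2d}\rfloor(c+1)^{2(d-f)}$. Each of the two roundings loses at most a factor of two, which proves~\eqref{eq:gain}. The bounds on $\mu$ follow from $\binom df\le\min\{2^d,(ed/f)^f\}$ and $f\le2d/c$.
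\end{proof}

\subsection{Removing the sharing with registers}

Fix an integer $\rho\ge2(k+2)$. The \emph{register} $\Reg(w)$ of width $w$ on the edge $ij$ is the polynomial product with output $j$ in which every spectator has length $w$ and leg $i$ has length $\rho w$. Its output length is at most $2\rho w$.

\begin{lemma}[Separation]\label{lem:separate}
Let $q_\nu\ge2$ and $w_\nu\ge\rho q_\nu$ be integers for $1\le\nu\le m$, and put $M=\prod_\nu q_\nu$. For every shared sum of $M$ tensors there is a packing
\[
 \bigotimes_\nu\Reg(w_\nu)\otimes\ssum_hT_h\ \to\
 \bigotimes_\nu\Reg(w'_\nu)\otimes E_{ij}(M)\otimes\bigoplus_hT_h
\]
with $(1-(k+2)/\rho)\,w_\nu/q_\nu\le w'_\nu\le w_\nu/q_\nu$. Its gap and height satisfy $g\le\max_\nu w_\nu$ and $H/g=O(m\rho^2\max_\nu q_\nu^2)$.
\end{lemma}
\begin{proof}
First let $m=1$, and label the summands by $0\le h<q$. Put
\[
 p=\lfloor w/q\rfloor,\qquad g=\lceil kw/(q\rho)\rceil,\qquad w'=p-g .
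\]
The bounds on $w'$ follow from $w/q\ge\rho$.

Each source variable carries a position in the register. We call it $x_l$ in spectator $l$, $y$ in leg $i$ and $z$ in leg $j$. Variables of legs $i$ and $j$ also carry a label $h$. In every term the two labels agree and $z=y+\sum_lx_l$.

\paragraph{Weights.}
Let $I_h=hp+[0,w')$ and
\[
 \ell_h(x)=\sum_{e=1}^h(2x-2ep+g)=2hx+\ell_h(0).
\]
For $x\in I_{h'}$, the quantity $2x-2ep+g$ is at least $g$ if $e\le h'$ and at most $-g$ if $e>h'$. Hence $\ell_{h'}(x)-\ell_h(x)\ge g$ whenever $h\ne h'$.

Multiply a spectator variable at position $x\in I_{h'}$ by $\eps^{\ell_{h'}(x)}$, and set the spectator variables at all other positions to zero. For label $h$, multiply the variables of leg $i$ by $\eps^{2hy}$ and those of leg $j$ by $\eps^{-2hz-(k-2)\ell_h(0)}$. A term with label $h$ and $x_l\in I_{h_l}$ then has order
\[
 \sum_l\bigl(\ell_{h_l}(x_l)-\ell_h(x_l)\bigr).
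\]
This is zero if every $h_l$ equals $h$, and at least $g$ otherwise. The intervals $I_h$ are disjoint, so the constant term is a direct sum over $h$. All exponents used are $O(q\rho w)=O(q^2\rho^2g)$ in absolute value.

\paragraph{Extracting the edge.}
In summand $h$, keep only the positions
\[
 y=e\rho p+y',\qquad z=e\rho p+(k-2)hp+z',
\]
with $0\le e<q$, $0\le y'<\rho w'$ and $0\le z'<\rho w'+(k-2)(w'-1)$. The last bound is at most $\rho p$, because $\rho g\ge kw'$. So a term has the same $e$ in legs $i$ and $j$, and it satisfies $z'=y'+\sum_l(x_l-hp)$. The summand is thus $\Reg(w')\otimes E_{ij}(q)\otimes T_h$.

\paragraph{Several registers.}
Label the summands by vectors $(h_\nu)$ with $0\le h_\nu<q_\nu$, and use register $\nu$ for coordinate $\nu$. Let $g=\max_\nu g_\nu$. Multiply the exponents belonging to register $\nu$ by $\lceil g/g_\nu\rceil$, and add them over $\nu$. Each register contributes $0$ or at least $g$ to the order of a term, and $O(q_\nu^2\rho^2g)$ to the height.
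\end{proof}

We call Lemma~\ref{lem:pair} followed by Lemma~\ref{lem:separate} with $M=2^\mu$ a \emph{step}, and we say that it uses $\mu$ \emph{bits}. If $\mu=0$ the second part is omitted. After a step the summands are independent, so each can be renamed to the standard shape. A step therefore multiplies the number of independent copies by $2^\mu$, and it multiplies the dimension of its edge by the ratio in~\eqref{eq:gain}.

\section{An explicit identity}

\subsection{From one edge to all edges}

For each ordering $\pi=(\pi_0,\ldots,\pi_{k-1})$ of the legs, take $d$ polynomial products with output $\pi_0$ and all input lengths $L$. We call them the \emph{class} of $\pi$. Let $P(L)$ be the tensor product of all $k!\,d$ of them. Note that $P(1)$ is a single monomial.

Let $u\ge2$ and $L=L'+t\le ut$. A \emph{round} with parameter $u$ turns $P(L)$ into $P(L')$ in $k-1$ stages. In stage $h$, class $\pi$ shortens leg $\pi_h$. Pair $\pi$ with the ordering obtained by exchanging $\pi_0$ and $\pi_h$. On the edge $\pi_0\pi_h$, the two classes have the same spectator lengths: $L'$ for $\pi_1,\ldots,\pi_{h-1}$, and $L$ for the others. With $b=L'$,
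\[
 a+2b-1\le(h+1)L'+(k-1-h)L\le(ku-h-1)\,t .
\]
So the pair can take one step with $c=ku-h-1\ge3$.

Each edge receives $(k-2)!$ steps per stage. The factors $1+2/c$ telescope over the stages:
\[
 \Gamma(u):=\prod_{h=1}^{k-1}\frac{ku-h+1}{ku-h-1}
 =\frac u{u-1}\cdot\frac{u-1/k}{u-1+1/k}.
\]
Both fractions on the right have the form $(x+y)/(x-y)$ with $x=u-\frac12$, where $y=\frac12$ in the first and $y=\frac12-\frac1k$ in the second. Since $\ln\frac{x+y}{x-y}=2y/x+O(x^{-3})$,
\begin{equation}\label{eq:round}
 \log\Gamma(u)=\Bigl(2-\frac2k\Bigr)\log\frac u{u-1}+O(u^{-3}).
\end{equation}

\subsection{Construction of the identity}

We now run many rounds. We assume that a moderately large batch of products is available to supply the registers.

\begin{lemma}[Batch reduction]\label{lem:batch}
Let $G=2^\kappa$ with $\kappa$ a sufficiently large integer, and let $Q,N\ge2^{2\kappa^{0.9}}$ be integers. Then
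\[
 Q'\odot\K(N)\ \ge\ Q\odot\K(GN)
 \qquad\text{for some}\qquad Q'\le Q\,G^{k^2/4}\,2^{O(\Phi(G))}.
\]
\end{lemma}
\begin{proof}
Write $\lambda=\log\kappa$ and $\Phi=\Phi(G)=\kappa^{3/5}\lambda^{2/5}$. Put
\[
 d=\lceil\Phi\rceil,\qquad U=\lceil(\kappa/\lambda)^{1/5}\rceil,\qquad m=\lceil\kappa^{0.45}\rceil .
\]

\paragraph{Lengths.}
Let $L_0=1$. For $s\ge1$, let
\[
 u_s=\min\{s+1,U\},\qquad t_s=\Bigl\lceil\frac{L_{s-1}}{u_s-1}\Bigr\rceil,\qquad
 L_s=L_{s-1}+t_s,\qquad \Pi_s=\prod_{r=1}^s\frac{u_r}{u_r-1}.
\]
Then $L_s\le u_st_s$, so a round with parameter $u_s$ leads from $L_s$ to $L_{s-1}$. For $s<U$ we have $L_s=\Pi_s=s+1$. For $s\ge U$ we have $L_s+U-1\le\frac U{U-1}(L_{s-1}+U-1)$. Hence $L_s\le2\Pi_s$ for all $s$.

For a constant $C_1$ chosen below, let $S$ be least with
\[
 \frac4{k^2}\,k!\,d\log\Pi_S\ \ge\ \kappa+C_1\Phi .
\]
For large $\kappa$ we have $S=O(U\kappa/d)=O((\kappa/\lambda)^{3/5})$, with an implied constant independent of $C_1$. Thus $S\lambda=O(\Phi)$ and $\sum_{s\le S}u_s^{-3}=O(1)$. By the minimality of $S$ and Lemma~\ref{lem:eval},
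\begin{equation}\label{eq:start}
 R(P(L_S))\le(2k\Pi_S)^{k!\,d}\,\kappa^{O(1)}\le G^{k^2/4}\,2^{O(\Phi)} .
\end{equation}

\paragraph{Edges.}
Start from copies of $P(L_S)\otimes\K(N)$ and run rounds $S,S-1,\ldots,1$. Every step has $c\le kU$. For large $\kappa$ the lower bound in~\eqref{eq:gain} therefore exceeds $1$, and every edge keeps dimension at least $N\ge c^{2d}$. By~\eqref{eq:gain} and~\eqref{eq:round}, the logarithm of each edge dimension increases in total by
\[
 2d\,(k-2)!\sum_{s\le S}\log\Gamma(u_s)-O(S\lambda)
 =\frac4{k^2}\,k!\,d\log\Pi_S+O(\Phi).
\]
Choose $C_1$ so that this is at least $\kappa$. Each final copy then restricts to $\K(GN)$.

\paragraph{Registers.}
There are $S'=O(S)$ steps. The total number of bits that they use is
\[
 O\Bigl(\sum_{s\le S}\frac{d\log u_s}{u_s}\Bigr)=O(d\lambda^2+dS\lambda/U)=O(\kappa\lambda).
\]
Divide the steps into consecutive \emph{phases}, closing a phase once it has used $\kappa^{0.9}$ bits. There are $J=O(\kappa^{0.1}\lambda)$ phases, and each uses at most $2\kappa^{0.9}$ bits.

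Put $\rho=2(k+2)S'$. Each phase has $m$ new registers on each edge. Deal the bits of the steps on an edge cyclically to its registers. In a step, a register that receives $e\ge1$ bits is used with $q=2^e$, and the other registers are left alone. A register that receives $\beta$ bits in the whole phase starts with width $2\rho\,2^\beta$. Since $(1-(k+2)/\rho)^{S'}\ge\frac12$, its width is at least $\rho\,2^{\beta'}$ whenever $\beta'$ bits remain. So Lemma~\ref{lem:separate} always applies.

The initial output length of such a register is at most $4\rho^22^\beta$. By Lemma~\ref{lem:eval}, the registers of a phase with $B$ bits together have rank at most $2^BF$, for a common integer $F=2^{O(m\lambda)}$.

Suppose that the phase starts with $X\ge2^BF$ copies of the current tensor. Each group of $2^BF$ copies restricts to one copy tensored with all the registers. The steps of the phase turn that copy into $2^B$ independent copies, and we then discard what remains of the registers. So the phase ends with
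\[
 \lfloor X/(2^BF)\rfloor\,2^B\ \ge\ X/(2F)
\]
copies. Starting with $Q(2F)^J$ copies, we therefore end with at least $Q$. The condition on $X$ holds in every phase, because $Q\ge2^B$. Also $\log(2F)^J=O(\kappa^{0.55}\lambda^2)=O(\Phi)$.

\paragraph{Height.}
Compose all these packings by Lemma~\ref{lem:compose}. In a step with $\mu$ bits, each register receives at most $\mu/m+1$ of them. The two packings of that step thus have $\log(1+kH/g)=O(\lambda+\mu/m)$. Every register width, and hence every individual height, is $2^{O(\kappa^{0.9}/m+\lambda)}$. The composed height $H$ therefore satisfies
\[
 \log H=O\bigl(\kappa^{0.45}+S\lambda+\kappa\lambda/m\bigr)=O(\Phi).
\]
By Lemma~\ref{lem:exact} and~\eqref{eq:start}, we may take $Q'=Q\,(2F)^J(2H+1)^{k-1}$ times the bound in~\eqref{eq:start}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
By padding, assume $n=2^\nu$. We define a decomposition with $r(\nu)$ terms recursively, using the trivial one for bounded $\nu$. Put $a=\lceil2\nu^{0.9}\rceil$ and $G=2^{\nu-2a}$. Then
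\[
 r(a)\odot\K(2^aG)\ \ge\ \K(2^a)\otimes\K(2^aG)=\K(n).
\]
Flattening shows that $r(a)\ge2^a$. So Lemma~\ref{lem:batch} applies with $Q=r(a)$ and $N=2^a$, and it gives
\[
 r(\nu)\le r(a)^2\,G^{k^2/4}\,2^{O(\Phi(n))}.
\]
For $e(\nu)=\log r(\nu)-k^2\nu/4$ this reads $e(\nu)\le2e(a)+O(\Phi(n))$. Since $\Phi(2^a)\le\Phi(n)/4$ for large $\nu$, induction gives $e(\nu)\le O(\Phi(n))$.

Every tensor in the construction has $n^{O(1)}$ variables, and all heights are $n^{O(1)}$. The construction multiplies $(\log n)^{O(1)}$ explicit substitution matrices in each leg, each with entries of $n^{O(1)}$ bits. It therefore runs in time $n^{O(1)}$.
\end{proof}

\subsection{Ring arithmetic}

For the rest of the paper, $k=3$.

\begin{corollary}\label{cor:scalar}
An explicit bilinear algorithm multiplies two $n\times n$ matrices over any ring in $n^{9/4}2^{O(\Phi(n))}$ ring operations.
\end{corollary}
\begin{proof}
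Assume that $n$ is a power of two. For some constant $C$, the identity of side $v\ge2$ can be built in time $v^C$, and its linear maps can be applied with $v^C$ additions and subtractions. Here we form integer multiples by repeated doubling.

Let $v$ be the largest power of two with $v^C\le n^{1/4}$, and multiply naively if $v=1$. Applying the identity to blocks gives
\[
 T(n)\le v^{9/4}2^{O(\Phi(n))}\,T(n/v)+n^{9/4}.
\]
The value of $\log n$ falls by a constant factor at each level. So the values of $\Phi$ along the recursion sum to $O(\Phi(n))$.
\end{proof}

\section{Matrices of polynomials}\label{sec:poly}

Write $\widetilde O$ to hide a fixed power of the logarithm of the output size. Legs $1,2,3$ are the left input, the right input and the output. We use the theorem of Cantor and Kaltofen~\cite{ck}: over any ring, a bilinear algorithm with integer coefficients multiplies polynomials of length $Y$ in $O(Y\log Y\log\log Y)$ ring operations. Kronecker substitution extends this to several variables, at a cost that is near-linear in the product of the output lengths.

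Let $\Full_L$ be the product of two polynomials of length $L$, and put
\[
 \Mid_b=\sum_{0\le u,c<b}X_uY_{u+c}Z_c .
\]
A packing is \emph{monomial} if it replaces each variable by $0$ or by a power of $\eps$ times one variable. Lemma~\ref{lem:compose} preserves this property. Given a monomial packing of height $H$ from a multivariate polynomial product with $Y$ outputs, we can compute its target in $\widetilde O(YH)$ operations. We place the inputs, multiply with $\eps$ as one more variable, and add up the coefficients that belong to each output.

\subsection{A packing that wastes few outputs}

Let $L\ge256$, and put $s=2L-1$, $b=\lfloor L/128\rfloor$ and $N=s+b$. Then $N/b\le513$.

\begin{lemma}\label{lem:absorb}
Let $D$ be sufficiently large, $f=\lfloor(D+1)b/N\rfloor$ and $M=\binom Df$. There are an integer $r\le M^{1.1}D^{11}$ and a monomial packing of height $D^{O(1)}$ from a multivariate polynomial product with at most $6(D+1)\,Ms^{D-f}b^fr$ outputs to
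\[
 M\odot\Bigl(\Full_L^{\otimes(D-f)}\otimes\Mid_b^{\otimes f}\otimes E_{12}(64^f)\otimes E_{23}(r)\Bigr).
\]
\end{lemma}
\begin{proof}
\emph{Digits.} Start from the product of two polynomials of length $N^D$. Write the positions $x+y=z$ in base $N$, with digits indexed by $0\le i<D$. Keep only $z<N^D$, and only those $x$ whose digits are all below $L$. Multiply the variable at position $y$ by $\eps^{\sum_i(D-i)[y_i\ge L]}$, and the variable at position $z$ by $\eps^{-\sum_i(D-i)[z_i\ge s]}$. Here the brackets denote indicators.

Consider a term. If digit $i$ produces a carry, then $y_i\ge L$ and $z_i<L$, so it contributes $D-i$ to the order. A digit contributes negatively only if $y_i<L$ and $z_i\ge s$. This requires a carry from digit $i-1$, whose contribution is larger by one. So the order is nonnegative. It is zero exactly when there are no carries and the sets $\{i:y_i\ge L\}$ and $\{i:z_i\ge s\}$ coincide.

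The constant term is thus a shared sum along $23$, indexed by this set. A digit outside the set gives a factor $\Full_L$. A digit in the set gives
\[
 \sum_{u<L,\ c<b}X_uY_{u+c}Z_c,\qquad u=L-1-x_i,\quad c=z_i-s .
\]
Keep the $M$ sets of size $f$. Our choice of $f$ maximizes the terms of the binomial expansion of $(s+b)^D$, so $N^D\le(D+1)Ms^{D-f}b^f$.

\emph{Separation.} Put $w=D^{10}$, $B=D^{11}$, $m=\lceil\log_wM\rceil\le D$ and $r=B^m\le M^{1.1}D^{11}$. Tensor with $m$ products of lengths $w$ and $B$, which have at most $(B+w)^m\le3r$ outputs in total. Give the summands distinct labels $h\in[0,w)^m$.

We use the weights of~\cite{original}. Let $x',y',z'\in\Z^m$ be the positions in the new products, so that $z'=x'+y'$. Assign the exponent $|x'|^2$ in leg $1$, the exponent $2h\cdot y'$ in leg $2$, and the exponent $|h|^2-2h\cdot z'$ in leg $3$. The order of a term is $|x'-h|^2$. After deleting unused variables, the constant term is the direct sum of the summands, each tensored with $E_{23}(r)$.

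\emph{The inner dimension.} In each of the $f$ middle factors, keep only $u=2be+u'$ with $0\le e<64$ and $0\le u'<b$. Different values of $e$ involve disjoint variables $Y$, so the factor becomes $E_{12}(64)\otimes\Mid_b$.

Both packings have height $D^{O(1)}$, and Lemma~\ref{lem:compose} combines them. The source has at most $2N^D\cdot3r$ outputs.
\end{proof}

\subsection{The algorithm}

\begin{lemma}\label{lem:linear}
There is an absolute constant $C$ such that, for all $L\ge2$ and $d\ge C\log n$, the product in Theorem~\ref{thm:main} can be computed in $\widetilde O(Z)$ ring operations.
\end{lemma}
\begin{proof}
For bounded $n$, multiply the entries one pair at a time. So assume that $n$ is large.

Kronecker substitution in base $2L-1$ merges six variables into one of length $L'\ge365$, where $2L'-1=(2L-1)^6$. This leaves the output size unchanged. Define $s,b,N$ from $L'$.

Let $D$ be least such that the $f$ of Lemma~\ref{lem:absorb} satisfies $2^{12f}\ge n$. Then $2^{12(f-1)}<n$ and $D<513(f+1)=O(\log n)$. For large $n$,
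\[
 M\le(eD/f)^f\le2^{10.5f},\qquad r\le2^{11.55f}D^{11}\le n .
\]

Next we convert the middle products. In $\Mid_b^{\otimes f}$, identify the variable of leg $2$ having index $(e_0,\ldots,e_{f-1})$ with $Y_{\sum_ie_ib^i}$. This gives $\Mid_{b^f}$. Let $\ell=\lceil b^f/2\rceil$. Setting $X_u=A_{\ell-1-u}$ and $Y_e=B_{e-\ell+1}$, with out-of-range coefficients equal to zero, makes the coefficient of $Z_c$ equal to the $c$th coefficient of $AB$. Since $2\ell-1\le b^f$, we obtain $\Full_\ell$. These restrictions are monomial.

Tensor the resulting packing with its copy under the exchange of legs $1$ and $2$. Its target consists of $M^2$ independent products of an $r\times2^{12f}$ matrix by a $2^{12f}\times r$ matrix. Their entries have $2(D-f)$ variables of length $L'$ and two variables of length $\ell$. We call this a \emph{batch}. One batch costs
\begin{equation}\label{eq:batchcost}
 \widetilde O\bigl(M^2\,s^{2(D-f)}\,b^{2f}\,r^2\bigr)
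\end{equation}
operations.

Choose $C$ so that $d\ge36D$. Use $12(D-f)$ of the given variables to form the $2(D-f)$ variables of length $L'$. Merge all the others into a single variable, and let $Y$ be its output length. Then
\[
 Z=n^2s^{2(D-f)}Y,\qquad Y\ge s^{4D}\ge N^{2D}\ge M^2b^{2f}.
\]
Write the exponents of this variable in base $\ell$, with two digits and a leading part. This gives two variables of length $\ell$ and a third of length $O(Y/b^{2f})$.

Apply the Cantor--Kaltofen algorithm in the third variable. It uses $\widetilde O(Y/b^{2f})$ additions and multiplications of $n\times n$ polynomial matrices. The additions, and the final recombination of the digits, cost $\widetilde O(Z)$ in total.

Since $r\le n\le2^{12f}$, each multiplication splits into $\lceil n/r\rceil^2=O(n^2/r^2)$ products of the shape found in a batch. Since $Y/b^{2f}\ge M^2$, all these products fit into
\[
 \widetilde O\Bigl(\frac{n^2}{r^2}\cdot\frac Y{M^2b^{2f}}\Bigr)
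\]
batches. By~\eqref{eq:batchcost}, they cost $\widetilde O(Z)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta=1/(2C)$. Divide each matrix into $v\times v$ blocks of side $n'=\lceil n/v\rceil\le\lceil2^{\theta d}\rceil$. If $n'\ge3$, then $\log n'\le2\theta d$, so Lemma~\ref{lem:linear} applies to the blocks. If $n'\le2$, multiply the entries of the blocks one pair at a time.

Run the bilinear algorithm of Corollary~\ref{cor:scalar} on the blocks. Each of its multiplications takes integer combinations of input blocks, and these obey the original degree bounds. Each of its $v^{9/4}2^{O(\Phi(v))}$ operations therefore costs $\widetilde O\bigl((n')^2(2L-1)^d\bigr)$ ring operations. Since $vn'\le2n$, the theorem follows.
\end{proof}

\begin{remark}[How many variables are needed]\label{rem:necessary}
Fix a field, $L\ge2$ and $\eta>0$. Suppose that for $d=\lfloor\eta\log n\rfloor$ the product in Theorem~\ref{thm:main} has rank at most $Zn^{o(1)}$. The weights $2x^2+2y^2-(x+y)^2=(x-y)^2$ degenerate $\Full_L$ to $L$ independent scalar products. Sch\"onhage's asymptotic sum inequality~\cite{schonhage81} then gives $L^dn^\omega\le(2L)^dn^{2+o(1)}$, and so $\omega\le2+\eta$. If $\omega>2$ over that field, the threshold $d\ge\theta^{-1}\log n$ is therefore optimal up to the value of $\theta$.
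\end{remark}

\appendix
\section{Standard results}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
Compose from the end of the chain. Suppose that the packings after the current one compose to height $H'$ and gap $1$, and that the current one has height $H$ and gap $g$. Replace $\eps$ by $\eps^e$ in the current one, where $e=\lceil(kH'+1)/g\rceil$. The later substitutions lower orders by at most $kH'$, so its error still has positive order after they are applied. The new height is at most
\[
 eH+H'\le2H+(1+kH/g)H',
\]
and induction gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Write the substitution in leg $l$ as $\sum_{|e|\le H}\eps^eA_{l,e}$. By multilinearity, $T$ is the sum of the restrictions of $S$ by $(A_{1,e_1},\ldots,A_{k,e_k})$ over all tuples with $e_1+\cdots+e_k=0$. There are at most $(2H+1)^{k-1}$ such tuples.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
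Negate the positions in the output leg of each factor. A factor with output length $Y_\nu$ is then defined by the vanishing of a sum of $k$ positions, and this sum always has absolute value less than $Y_\nu$. Combine the factors in mixed radix, with bases $Y_\nu$. The combined sum vanishes only if every individual sum does. So the tensor is a restriction of a single product $T$ of $k-1$ polynomials of length $Y$. Let $Y'\le kY$ be the output length of $T$. We may assume $Y'\ge3$.

Following the idea of~\cite{ck}, we decompose two coprime multiples of $T$. Interpolation at $0,\ldots,Y'-1$ gives $R(\Delta T)\le Y'$ for $\Delta=(Y'-1)!$.

Let $e=\lceil\log Y'\rceil$. By Chinese remaindering, choose a monic $F\in\Z[y]$ of degree $e$ that is irreducible modulo every prime $p<Y'$. In $A=\Z[y]/(F)$, take $Y'$ distinct points with all coefficients in $\{0,1\}$. They remain distinct in each field $A/pA$. So the norm $\Delta'$ of their Vandermonde determinant is coprime to $\Delta$.

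Interpolation at these points decomposes $\Delta'T$ into $Y'$ products over $A$. Expand the $k-1$ input forms in the basis $1,y,\ldots,y^{e-1}$, and take the coefficient of $1$. This gives $R(\Delta'T)\le Y'e^{k-1}$. An integer combination of the two decompositions is a decomposition of $T$.

An irreducible polynomial of degree $e$ modulo $p$ can be found deterministically in time polynomial in $e$ and $p$~\cite{shoup}. The remaining computations clearly take time $Y^{O(1)}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{almanli} J.~Alman and B.~Li. Asymptotic rank speedup theorems, revisited. arXiv:2605.21738, 2026.
\bibitem{avz} A.~Amanov, M.~van den Berg, and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
\bibitem{bini} D.~Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo} 17, 1980.
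\bibitem{brand} C.~Brand, R.~Curticapean, P.~Kaski, B.~Li, I.~Orzel, T.~Seppelt, and J.~Wang. Beyond bilinear complexity: what works and what breaks with many modes? arXiv:2602.11975, 2026.
\bibitem{ck} D.~G.~Cantor and E.~Kaltofen. On fast multiplication of polynomials over arbitrary algebras. \emph{Acta Informatica} 28, 1991.
\bibitem{cz} M.~Christandl and J.~Zuiddam. Tensor surgery and tensor rank. \emph{Computational Complexity} 28, 2019.
\bibitem{coppersmith82} D.~Coppersmith. Rapid multiplication of rectangular matrices. \emph{SIAM J. Comput.} 11, 1982.
\bibitem{cw82} D.~Coppersmith and S.~Winograd. On the asymptotic complexity of matrix multiplication. \emph{SIAM J. Comput.} 11, 1982.
\bibitem{li} B.~Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.
\bibitem{original} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2026.
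\bibitem{lower} OpenAI. The matrix multiplication exponent is nine fourths. Preprint, November 2026.
\bibitem{pass} R.~Pass. Matrix multiplication from polynomial packings: a constructive proof of $\omega\le9/4$. arXiv:2610.28627, 2026.
\bibitem{schonhage81} A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10, 1981.
\bibitem{shoup} V.~Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.} 54, 1990.
\bibitem{strassen69} V.~Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.} 13, 1969.
\bibitem{strassen87} V.~Strassen. Relative bilinear complexity and matrix multiplication. \emph{J. Reine Angew. Math.} 375/376, 1987.
\bibitem{uznanski} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.
\bibitem{zhou} H.~Zhou. Asymptotic rank of weighted graph tensors via completely positive bounds. arXiv:2610.34273, 2026.
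\end{thebibliography}

\end{document}
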